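# SET-UP COSTS AND $(s,S)$ POLICIES IN INVENTORY MODELS PERTURBED BY AVERAGERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate value iteration (AVI) with an averager is exact value iteration in a perturbed Markov model. For a lost-sales inventory system, we ask whether an averager that keeps base-stock policies optimal for all convex holding costs must also keep $(s,S)$ policies optimal when a set-up cost $K$ is charged. The two properties turn out to be equivalent for every continuity-preserving averager that is exact at zero stock or monotone, whatever the demand law. In particular, both hold for convexity-preserving averagers that reproduce affine functions. Scarf's induction cannot give this result: such averagers can multiply the constant of a $K$-convex function by an arbitrarily large factor, and individual AVI iterations can then lose the $(s,S)$ form. We also prove that variation-diminishing averagers that reproduce affine functions, including the Bernstein and Schoenberg operators, preserve $K$-convexity with the same constant.

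*2020 Mathematics Subject Classification.* Primary: 90C40, 90B05; Secondary: 41A36.

*Key words and phrases.* Approximate value iteration, averagers, perturbed models, $(s,S)$ policies, $K$-convexity.

## 1. Introduction

Optimal inventory policies are often described by one or two numbers. With linear ordering costs one orders up to a base-stock level. With a set-up cost one orders up to $S$ when the stock is below $s$. These numbers usually have to be computed approximately, so it matters whether the approximation respects the form of the policy.

Vega-Amaya and López-Borbón [15, 16] study approximate value iteration (AVI) with the positive linear operators that Gordon [5] called averagers. They interpret the approximation step as a random displacement of the state, so that AVI solves a perturbed control model exactly. In the inventory example of [15], the performance bounds are evaluated over base-stock policies, whose optimality in the perturbed models is observed numerically. A positive set-up cost is mentioned there as a possible extension. This leads to three questions:

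(I) If an averager keeps base-stock policies optimal, must it keep $(s,S)$ policies optimal when there is a set-up cost?

(II) When are the greedy policies of the individual iterations of $(s,S)$ type?

(III) What happens for the standard averagers, such as the Bernstein and Schoenberg operators?

There are two classical routes to $(s,S)$ optimality; see the survey [8]. The first, due to Scarf [11] and Iglehart [6], propagates $K$-convexity through the dynamic programming recursion. Feinberg and Lewis [3] give a general recent treatment. This route works because subtracting an independent demand averages translates of a function. An averager displaces different states by different laws, and we show that it can destroy $K$-convexity while preserving both convexity and monotonicity.

The second route, due to Veinott [17], assumes a quasiconvex one-period cost; see also Schäl [12], Zheng [18], and Feinberg and Liang [4]. It uses a monotone transition law under which the stock does not rise by itself. In a perturbed model the stock can rise, and the law need not be monotone.

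General results on structure in dynamic programming, such as those of Smith and McCardle [13], rest on a class of functions invariant under the recursion. So does shape-preserving approximation [14]. For set-up costs, the closest preservation results we know are those of Porteus [9, 10], on convolution of quasi-$K$-convex functions with one-sided Pólya and uniform densities.

Our main result, Theorem 4.1, answers (I) affirmatively without an invariant class. It applies to every weakly continuous transition law on a compact interval that is absorbed at zero or monotone. For such laws, base-stock optimality for all convex costs is *equivalent* to $(s,S)$ optimality for all convex costs and all set-up costs. We know of no earlier equivalence of this kind. Theorem 4.2 answers (II), and Theorem 4.3 settles (III) for the variation-diminishing operators.

Some ingredients are borrowed. Solving a linear equation for a fixed reorder point, and then matching that point to the set-up cost, is a standard device; see Bensoussan [1]. When the stock cannot rise, the comparison in Proposition 1 is close to Zheng's argument [18]. Splitting a quasi-$K$-convex function at a turning point, and relating this class to variation diminution, are ideas of Porteus [9].

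Section 2 describes the inventory system. Section 3 introduces the perturbed models and proves a criterion for $(s,S)$ optimality. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

## 2. The inventory system

Let $X=[0,\theta]$ and $e(x)=x$. The space $C(X)$ of continuous functions carries the supremum norm, and $\operatorname{Conv}(X)$ is its cone of convex functions. We write $x\vee z=\max\{x,z\}$, and $I_B$ for the indicator of $B$. "Increasing" and "decreasing" are meant in the weak sense.

The stock evolves according to
$$x_{n+1}=(x_n+a_n-w_n)^+,\qquad a_n\in[0,\theta-x_n].$$
The demands $w_n$ are independent copies of a nonnegative random variable $w$ with finite mean. The discount factor is $\alpha\in(0,1)$, and the one-step cost is
$$C(x,a)=K I_{\{a>0\}}+ca+h(x+a)+pD(x+a),\qquad D(y):=E(w-y)^+ .$$
Here $K,c,p\ge0$, and $h\in\operatorname{Conv}(X)$ need not be monotone. The example in [15] has $K=0$ and linear $h$.

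Define
$$Qv(y):=Ev((y-w)^+),\qquad \Phi_Kg(x):=\min\Big\{g(x),\,K+\min_{[x,\theta]}g\Big\}.$$
Both operators are nonexpansive on $C(X)$. Hence the dynamic programming operator
$$Tv=\Phi_K(ce+h+pD+\alpha Qv)-ce$$
is a contraction of $C(X)$. A stationary policy $f$ *attains* $\Phi_Kg$ if
$$\Phi_Kg(x)=g(x+f(x))+KI_{\{f(x)>0\}}\qquad\forall x\in X.$$
It is *$v$-greedy* if it attains $\Phi_K(ce+h+pD+\alpha Qv)$.

For $0\le s\le S\le\theta$, the *$(s,S)$ policy* is $f(x)=(S-x)I_{\{x<s\}}$. When $s=S$, it is the *base-stock policy* with level $S$.

A function $g$ is *$K$-convex* if
$$g(z)\le\lambda g(x)+(1-\lambda)\big(g(y)+K\big)\tag{1}$$
whenever $x<z<y$ and $z=\lambda x+(1-\lambda)y$. It is *quasi-$K$-convex* if $g(z)\le\max\{g(x),g(y)+K\}$ for all such triples, and *quasiconvex* if this holds with $K=0$. Let $\mathcal C_K$ be the class of $K$-convex $u\in C(X)$ with $u(0)\le u+K$. The following facts are classical.

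**Lemma 2.1.** *(a) If $u$ is $K$-convex on $[s,\theta]$ and $u(s)\le u+K$ there, then $u(\cdot\vee s)$ is $K$-convex on $(-\infty,\theta]$.*

*(b) If $g\in C(X)$ is $K$-convex, then an $(s,S)$ policy attains $\Phi_Kg$, and $\Phi_Kg\in\mathcal C_K$.*

*(c) A function $g$ is $K$-convex if and only if $g+\beta e$ is quasi-$K$-convex for every real $\beta$.*

*Proof.* (a) Only triples with $x<s$ need checking. If $z\le s$, then (1) reduces to $u(s)\le u(y\vee s)+K$. If $z>s$, use (1) at $(s,z,y)$. Lowering the weight of $u(s)$ to $\lambda$ can only increase its right side.

(b) Let $S$ minimize $g$, and let $s$ be the smallest point with $g(s)\le g(S)+K$. Ordering up to $S$ is best for $x<s$. For $s\le z<y$,
$$g(z)\le\max\{g(s),g(y)+K\}=g(y)+K.$$
Thus the $(s,S)$ policy attains $\Phi_Kg=g(\cdot\vee s)$, and (a) applies.

(c) Necessity is clear. For sufficiency, choose $\beta$ with $g(x)+\beta x=g(y)+\beta y+K$. $\square$

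## 3. Averagers, perturbed models and base-stock policies

**Definition 3.1.** An *averager* is a positive linear operator $L$ on the bounded measurable functions such that $L1=1$, and $Lv_n\downarrow0$ whenever $v_n\downarrow0$. Equivalently, $Lv(x)=\int v(y)L(dy|x)$ for a transition probability $L(\cdot|\cdot)$. Throughout, averagers are also required to map $C(X)$ into itself.

We call $L$ *centered* if $Le=e$. We call it *monotone*, or *convexity preserving*, if it preserves the continuous increasing functions, or $\operatorname{Conv}(X)$, respectively.

**Assumption 1.** Either $Lv(0)=v(0)$ for all $v$, or $L$ is monotone.

A centered averager has $L(\cdot|0)=\delta_0$ and $L(\cdot|\theta)=\delta_\theta$, so it satisfies Assumption 1.

**The perturbed models.** The model $\widehat M$ of [15] has the original costs and the transition operator $P:=QL$. The model $\widetilde M$ applies $L$ to the cost and the transition law of each stationary policy. Their value functions are the fixed points
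$$\widehat V=TL\widehat V,\qquad \widetilde V=LT\widetilde V=L\widehat V.$$
By the usual contraction argument, a stationary policy is optimal for $\widehat M$ exactly when it is $\widetilde V$-greedy. Applying $L$ to its optimality equation shows that it is then optimal for $\widetilde M$ as well; compare [15, Proposition 1].

Put
$$H:=h+H^\circ,\qquad H^\circ:=ce+pD-\alpha cPe,\qquad W:=\widehat V+ce.$$
Then $W=\Phi_KG$, where $G$ is the unique continuous solution of
$$G=H+\alpha P\Phi_KG.\tag{2}$$
The optimal stationary policies for $\widehat M$ are those attaining $\Phi_KG$. We use the same terminology for (2) with an arbitrary $H\in C(X)$.

If $L$ is centered, then $Pe=e-Ew+D$, and therefore
$$H^\circ=(1-\alpha)ce+(p-\alpha c)D+\alpha cEw.\tag{3}$$
This function is convex under the usual condition $p\ge\alpha c$.

**Base-stock policies.** For $H\in C(X)$ and $z\in X$, let $G_z$ and $W_z$ be the unique continuous functions satisfying
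$$G_z=H+\alpha PW_z,\qquad W_z=G_z(\cdot\vee z).\tag{4}$$
Set $J(z):=G_z(z)=W_z(0)$. Up to the term $ce$, the function $W_z$ is the cost of the base-stock policy with level $z$ when no set-up cost is charged.

Both $G_z$ and $W_z$ are linear and increasing in $H$, and $W_z$ depends only on the restriction of $H$ to $[z,\theta]$. They are also jointly continuous in $(z,H)$. Indeed, they are $(1-\alpha)^{-1}$-Lipschitz in $H$, and
$$\|G_z-G_{z'}\|\le\frac{\alpha}{1-\alpha}\,\|G_z(\cdot\vee z)-G_z(\cdot\vee z')\|.$$

Let $\Lambda(H)$ be the set, possibly empty, of optimal base-stock levels for $K=0$. Thus $z\in\Lambda(H)$ if and only if $\Phi_0G_z=W_z$. This amounts to the two conditions

$(\mathrm L_z)$ $\quad G_z(x)\ge G_z(z)$ for all $x\le z$;

$(\mathrm R_z)$ $\quad W_z$ is increasing.

**Lemma 3.2.** *(a) If $z\in\Lambda(H)$, then $W_z\le W_{z'}$ for every $z'\in X$.*

*(b) The set $\Lambda(H)$ is an interval, $\Lambda(tH)=\Lambda(H)$ for $t>0$, and $\Lambda$ has closed graph.*

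*(c) Let $t\mapsto H_t$ be continuous on $[0,t_1]$, with every $\Lambda(H_t)$ nonempty. If $z$ lies between a point of $\Lambda(H_0)$ and a point of $\Lambda(H_{t_1})$, then $z\in\Lambda(H_t)$ for some $t$.*

*Proof.* Part (a) expresses optimality.

If $z<z'$ belong to $\Lambda(H)$, then $G_z=G_{z'}=G$, the solution of (2) for $K=0$. By $(\mathrm R_z)$ and $(\mathrm L_{z'})$, this function is constant on $[z,z']$. Every intermediate level is therefore optimal. The rest of (b) follows from linearity and continuity.

For (c), consider the set of $t$ for which $\Lambda(H_t)$ meets $[0,z]$, and the set for which it meets $[z,\theta]$. These sets are closed and nonempty, and they cover $[0,t_1]$. They have a common point $t$, and the interval $\Lambda(H_t)$ contains $z$. $\square$

**Lemma 3.3.** *If $Z\in C(X)$ satisfies $Z=\alpha PZ$ on $[z,\theta]$, then neither a positive global maximum nor a negative global minimum of $Z$ is attained on $[z,\theta]$.*

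*Proof.* On that interval, $\alpha\min Z\le Z\le\alpha\max Z$. $\square$

The next proposition derives $(s,S)$ optimality from properties of base-stock policies alone. It imposes no shape condition on $P$ or $H$. Define the continuous function
$$\kappa(s):=J(s)-\min_XW_s\ge0.$$

**Proposition 1.** *Suppose there is $b\in X$ such that $(\mathrm L_z)$ holds for every $z\le b$, and $(\mathrm R_z)$ holds for every $z\ge b$. Given $K>0$, let $s\in[0,b]$ solve $\kappa(s)=K$, and let $s=0$ if there is no solution. Let $S$ minimize $G_s$ on $[s,\theta]$.*

*Then $G_s$ solves (2), $\Phi_KG_s=W_s$, and the $(s,S)$ policy is optimal.*

*Proof.* We have $b\in\Lambda(H)$ and $\kappa(b)=0$. Hence $\kappa:=\kappa(s)\le K$, with equality if $s>0$. Put $m:=\min W_s$, so that $W_s=m+\kappa$ on $[0,s]$.

For $z\ge s$ let $Z_z:=W_s-W_z$. By (4), $G_s-G_z=\alpha PZ_z$ on $X$. Consequently,
$$Z_z=W_s-J(z)\ \text{ on }[0,z],\qquad Z_z=\alpha PZ_z\ \text{ on }[z,\theta].\tag{5}$$

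*Step 1. If $z\ge s$ and $W_s(z)=\max_{[0,z]}W_s$, then $W_s(z)\le J(z)$.*

By (5), the maximum of $Z_z$ over $X$ is attained in $[z,\theta]$. Lemma 3.3 shows that it is not positive. In particular, $Z_z(z)\le0$.

*Step 2. We have $W_s\le m+\kappa$ on $[0,b]$.*

Let $z\in[s,b]$ maximize $W_s$ over $[0,b]$. Suppose that $\min Z_z=-\delta<0$. By Lemma 3.3, and because $Z_z$ is constant on $[0,s]$, this minimum is attained at some $x\in[s,z]$. Condition $(\mathrm L_z)$ then gives
$$-\delta=G_s(x)-J(z)=G_z(x)-G_z(z)+\alpha PZ_z(x)\ge-\alpha\delta,$$
which is impossible. Thus $Z_z\ge0$. Together with Step 1, this yields
$$W_s(z)\le J(z)\le W_s(s)=m+\kappa.$$

*Step 3. We have $W_s(x)\le W_s(y)+\kappa$ whenever $x\le y$.*

This is clear if $W_s\le m+\kappa$ on $X$. Otherwise let $z_1$ be the largest point such that $W_s\le m+\kappa$ on $[0,z_1]$. Then $W_s(z_1)=m+\kappa$. Step 2 gives $z_1\ge b$, and Step 1 gives $J(z_1)\ge m+\kappa$. On the other hand, Lemma 3.2(a) gives $J(b)=\min W_b\le m$.

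There is therefore $r\in[b,z_1]$ with $J(r)=m$. By (5), $0\le Z_r\le\kappa$ on $[0,r]$. Lemma 3.3 extends these bounds to $X$, that is,
$$W_r\le W_s\le W_r+\kappa .$$
Since $W_r$ is increasing, the claim follows.

*Step 4. Verification.*

For $x\ge s$, Step 3 gives $\Phi_KG_s(x)=G_s(x)$. If $x<s$, then $\kappa=K$, and $(\mathrm L_s)$ gives $G_s\ge m+K$ on $[0,s]$. Hence
$$\Phi_KG_s(x)=K+G_s(S)=m+K=W_s(x).$$
Thus $\Phi_KG_s=W_s$, and the $(s,S)$ policy attains it. Equation (4) now becomes (2). $\square$

**Remark 1.** Proposition 1 contains the stationary form of Veinott's theorem on $X$. Suppose $H$ is quasiconvex with minimizer $b$, the operator $P$ is monotone, and $P([0,y]\,|\,y)=1$ for all $y$. Iterating (4) gives $(\mathrm R_z)$ for $z\ge b$. The identity $G_z=H+\alpha J(z)$ on $[0,z]$ gives $(\mathrm L_z)$ for $z\le b$.

## 4. Policies produced by the approximate value iteration algorithm

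The main result concerns the limit of the algorithm.

**Theorem 4.1.** *Let $L$ satisfy Assumption 1. Fix the demand law and the constants $\alpha,c,p$. The following are equivalent:*

*(a) for $K=0$ and every $h\in\operatorname{Conv}(X)$, the model $\widehat M$ has an optimal base-stock policy;*

*(b) for every $K>0$ and every $h\in\operatorname{Conv}(X)$, the model $\widehat M$ has an optimal $(s,S)$ policy.*

*When they hold, Proposition 1 applies with any optimal base-stock level $b$. The resulting $(s,S)$ policy is optimal for both $\widehat M$ and $\widetilde M$, and $\widehat V=W_s-ce$.*

**Corollary 1.** *Let $L$ be centered and convexity preserving, and let $p\ge\alpha c$. For every demand law, every $h\in\operatorname{Conv}(X)$ and every $K\ge0$, the two perturbed models have a common optimal $(s,S)$ policy.*

**Remark 2.** Taking $w\equiv0$ and $c=p=0$ gives $P=L$ and $H=h$. Theorem 4.1 is thus a statement about any weakly continuous law of the next stock given the order-up-to level, provided the law is absorbed at zero or monotone. This allows stock-dependent demand, deterioration and returns.

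The next two results concern the iterates $\widehat V_{n+1}=TL\widehat V_n$ and $\widetilde V_n=L\widehat V_n$. The latter satisfy $\widetilde V_{n+1}=LT\widetilde V_n$. We call the initial function *admissible* if $\widehat V_0+ce\in\mathcal C_K$. For example, $\widehat V_0=0$ is admissible.

**Theorem 4.2.** *For a centered averager $L$, the following are equivalent:*

*(a) for all inventory data with $p\ge\alpha c$, every admissible initial function and every $n\ge0$, some $(s,S)$ policy is $\widetilde V_n$-greedy;*

*(b) for every $K\ge0$, the operator $L$ maps continuous $K$-convex functions to $K$-convex functions.*

**Theorem 4.3.** *A centered averager that maps bounded quasiconvex functions to quasiconvex functions satisfies the conditions of Theorem 4.2.*

We now prove these results in order.

*Proof of Theorem 4.1.* Assume (b), fix $h$, and write $G^K$ for the solution of (2). Since $\|\Phi_Kg-\Phi_0g\|\le K$, we have
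$$\|G^K-G^0\|\le\frac{\alpha K}{1-\alpha}.$$
If $(s_K,S_K)$ is optimal, then $\Phi_KG^K$ equals $G^K$ on $[s_K,\theta]$ and is constant on $[0,s_K)$. By continuity, $\Phi_KG^K=G^K(\cdot\vee s_K)$. Let $K\downarrow0$ along a sequence for which $s_K\to z$. We obtain $\Phi_0G^0=G^0(\cdot\vee z)$, which proves (a).

Now assume (a), and put
$$\mathcal H:=\big(H^\circ+\operatorname{Conv}(X)\big)\cup\operatorname{Conv}(X).$$
This class is stable under addition of convex functions. For convex $h$, the sets $\Lambda(h+H^\circ/n)=\Lambda(nh+H^\circ)$ are nonempty. Compactness and the closed graph property give $\Lambda(h)\ne\emptyset$. Thus $\Lambda(H)\neq\emptyset$ for every $H\in\mathcal H$. We verify the hypotheses of Proposition 1 in three steps.

*Step 1. Let $H\in\mathcal H$, $b\in\Lambda(H)$ and $z\ge b$. Then $W_z$ is increasing, and $W_z\le W_{z'}$ for all $z'\ge z$.*

Put $H_t:=H+t(z-e)^+$ for $t\ge0$, and denote the corresponding functions in (4) by $W_y^t$. Then $W^t_y\ge W_y$, with equality if $y\ge z$.

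If some $\Lambda(H_t)$ meets $[z,\theta]$, Lemma 3.2(c) gives $z\in\Lambda(H_{t'})$ for some $t'$. Both assertions then follow from $(\mathrm R_z)$ and Lemma 3.2(a), applied to $H_{t'}$.

Otherwise choose $z_t\in\Lambda(H_t)$ for each $t$, so that $z_t<z$. Optimality gives
$$W_{z_t}\le W^t_{z_t}\le W^t_{z'}=W_{z'}\qquad\forall z'\ge z.\tag{6}$$
Counting only the first period of the added penalty, we find
$$J(z_t)+t(z-z_t)\le W^t_{z_t}(0)\le J(z).$$
Since $J$ is bounded, $z_t\to z$ as $t\to\infty$. By (6) with $z'=z$, the increasing functions $W^t_{z_t}$ converge to $W_z$. Passing to the limit proves both assertions.

*Step 2. Let $A_z$ denote the function $G_z$ for the cost $H=e$. Then $\Lambda(e)=\{0\}$, and*
$$A_z(x)\le A_z(z)\qquad\text{for }x\le z.\tag{7}$$

Suppose first that $L$ is exact at zero. Then zero is absorbing for $P$, so $A_0(0)=0$. By Lemma 3.2(a), every $z\in\Lambda(e)$ satisfies $z\le A_z(z)\le A_0(0)=0$.

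Suppose instead that $L$ is monotone. Then $A_0=\sum_{n\ge0}\alpha^nP^ne$ is strictly increasing. It therefore solves (2) with $H=e$ and $K=0$, and its only minimizer is zero. In both cases $\Lambda(e)=\{0\}$.

For $x\le z$ put $Z:=A_z(\cdot\vee z)-A_x(\cdot\vee x)$. By Step 1 with $H=e$ and $b=0$, we have $Z\ge0$, and $A_x(\cdot\vee x)$ is increasing. Hence, on $[0,z]$,
$$Z\le Z(0)=A_z(z)-A_x(x).$$
Since $Z=\alpha PZ$ on $[z,\theta]$, Lemma 3.3 extends this bound to $X$. Therefore
$$A_z(x)=A_x(x)+\alpha PZ(x)\le A_x(x)+Z(0)=A_z(z).$$

*Step 3. Let $H\in\mathcal H$ and $b\in\Lambda(H)$. Then $(\mathrm L_z)$ holds for $z\le b$.*

We may assume $z>0$. By Step 2 and the closed graph property, $\Lambda(H+te)=\Lambda(e+H/t)$ is contained in $[0,z]$ for large $t$. Lemma 3.2(c) then gives $t\ge0$ with $z\in\Lambda(H+te)$. For this cost, the solution of (4) is $G_z+tA_z$. Its condition $(\mathrm L_z)$, together with (7), yields
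$$G_z(x)-G_z(z)\ge t\big(A_z(z)-A_z(x)\big)\ge0\qquad\text{for }x\le z.$$

By Steps 1 and 3, Proposition 1 applies. This proves (b) and the final assertions. $\square$

*Proof of Corollary 1.* Let $u\in\operatorname{Conv}(X)$ be increasing. Then $Lu$ is convex and $Lu\ge u(0)=Lu(0)$, so $Lu$ is increasing. It follows that $Pu=QLu$ is convex.

By (3), $H$ is convex. Hence $g\mapsto H+\alpha P\Phi_0g$ preserves $\operatorname{Conv}(X)$, and its fixed point is convex. Any minimizer of this fixed point is an optimal base-stock level. Theorem 4.1 covers $K>0$. $\square$

*Proof of Theorem 4.2.* Put $u_n:=\widehat V_n+ce$. Then $u_{n+1}=\Phi_K(H+\alpha Pu_n)$, and the $\widetilde V_n$-greedy policies are those attaining this expression.

Assume (b), and let $u_n\in\mathcal C_K$. Since $Lu_n(0)=u_n(0)$, we have $Lu_n\in\mathcal C_K$. By Lemma 2.1(a), $Pu_n$ is an average of translates of a $K$-convex function. Hence $H+\alpha Pu_n$ is $K$-convex. Lemma 2.1(b) and induction give (a).

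Conversely, let $u\in C(X)$ be $K$-convex while $Lu$ is not. Increasing $K$ slightly if necessary, we may assume $K>0$. Choose $\alpha<1$ such that $v:=\alpha^2Lu$ is not $K$-convex. There are $x<z<\theta$ with
$$\frac{v(z)-v(x)}{z-x}>\sigma:=\min_{y>z}\frac{v(y)+K-v(z)}{y-z}.$$
The function $g:=v-\sigma e$ satisfies $g(x)<g(z)=K+\min_{[z,\theta]}g$. A minimizer $x'$ of $g$ on $[x,z]$ therefore satisfies
$$x'<z,\qquad g(x')<K+\min_{[x',\theta]}g.$$
For small $\varepsilon>0$, every policy attaining $\Phi_K(g-\varepsilon e)$ orders at $z$ and does not order at $x'$. No such policy is of $(s,S)$ type.

It remains to realize $g-\varepsilon e$ in the algorithm. Take $c=0$, and let $w$ equal $0$ with probability $\alpha$ and $\theta$ otherwise. Take $u_0=u+\beta e$, with $\beta$ large enough that $u_0\in\mathcal C_K$. For $h=h_1e$,
$$H+\alpha Pu_0=v+\big[h_1-p(1-\alpha)+\alpha^2\beta\big]e+\text{constant}.$$
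Positive $h_1$ and $p$ can be chosen so that the bracket equals $-\sigma-\varepsilon$. Thus (a) fails. $\square$

*Proof of Theorem 4.3.* By Lemma 2.1(c) and $Le=e$, it suffices to show that $Lg$ is quasi-$K$-convex whenever $g\in C(X)$ is.

*Step 1. A convexity inequality.* Write $F_x(a):=L([0,a]\,|\,x)$. For $a<\theta$, the function $LI_{(a,\theta]}$ is quasiconvex, nonnegative and zero at $0$, so it is increasing. Thus $F_x(a)$ decreases in $x$, from $F_0(a)=1$ to $F_\theta(a)=0$.

Let $\mathcal V_a$ consist of the bounded functions that decrease on $[0,a]$ and increase on $(a,\theta]$. They are all quasiconvex. We claim that, if $x<z<y$ and $F_x(a)>F_y(a)$, then every $u\in\mathcal V_a$ satisfies
$$Lu(z)\le\lambda Lu(x)+(1-\lambda)Lu(y),\qquad\lambda:=\frac{F_z(a)-F_y(a)}{F_x(a)-F_y(a)}.\tag{8}$$
Indeed, $u+\tau I_{[0,a]}\in\mathcal V_a$ for every real $\tau$. Choose $\tau$ so that its image under $L$ has equal values at $x$ and $y$. Quasiconvexity bounds the value at $z$ by this common value. The terms containing $\tau$ cancel, leaving (8).

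*Step 2. Decomposition of $g$.* Let $a$ be the largest point such that $g$ decreases on $[0,a]$. If $a=\theta$, then $g$ is quasiconvex and we are done. Assume $a<\theta$.

Suppose $g(t)>g(t')+K$ for some $t<t'$. Quasi-$K$-convexity forces $g(t)=\min_{[0,t]}g$. Every point to the left of $t$ then satisfies the same strict inequality, and so do points slightly to its right. Thus $g$ decreases on an initial interval extending beyond $t$, which means $t<a$. Consequently,
$$g(t)\le g(t')+K\qquad\text{for }a\le t\le t'.$$
Define $q:=g$ on $[0,a]$, and $q(t):=\min_{[t,\theta]}g$ for $t>a$. Then
$$g=q+d,\qquad q\in\mathcal V_a,\qquad0\le d\le KI_{(a,\theta]}.$$

*Step 3. Conclusion.* Fix $x<z<y$. If $F_z(a)=1$, then
$$Lg(z)=Lq(z)\le\max\{Lq(x),Lq(y)\}\le\max\{Lg(x),Lg(y)\}.$$
If $F_z(a)=F_y(a)<1$, then (8) at $(0,z,y)$ gives $Lq(z)\le Lq(y)$. Hence $Lg(z)\le Lg(y)+K$.

There remains the case $F_z(a)>F_y(a)$. Let $\lambda$ be as in (8), and put $\rho(t):=F_z(t)/F_x(t)$ for $t\ge a$. The denominators are positive, $\rho\le1$, and $\lambda\le\rho(a)$.

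For $a\le t<t'<\theta$, apply (8) with threshold $t$, triple $(x,z,\theta)$ and function $I_{(t',\theta]}$. This gives
$$F_z(t')\ge\rho(t)F_x(t'),$$
which also holds for $t'=\theta$. Hence $\rho$ is increasing, and
$$L((t,t']\,|\,z)\ge\rho(t)L((t,t']\,|\,x)\ge\lambda L((t,t']\,|\,x).$$
Thus $L(\cdot|z)-\lambda L(\cdot|x)$ is a nonnegative measure on $(a,\theta]$. Its mass there is $(1-\lambda)(1-F_y(a))\le1-\lambda$. It follows that
$$Ld(z)\le\lambda Ld(x)+(1-\lambda)K.$$
Adding (8) for $q$, and using $Lq\le Lg$, we obtain
$$Lg(z)\le\lambda Lg(x)+(1-\lambda)\big(Lg(y)+K\big)\le\max\{Lg(x),Lg(y)+K\}.\qquad\square$$

## 5. Examples

**Bernstein and Schoenberg operators.** Consider B-splines $B_j$ of degree $k\ge1$ on $X$. The end knots have multiplicity $k+1$, and the interior knots are arbitrary with multiplicity at most $k$. Schoenberg's operator is
$$Lv=\sum_jv(\xi_j)B_j,$$
where the $\xi_j$ are the Greville abscissae. It is a centered averager. It is also variation diminishing: $Lv$ has no more sign changes than $v$ (see [7] and [2, Chapter XI]). Degree one gives the linear interpolation used in [15], and the case without interior knots gives the Bernstein operator.

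Every centered variation-diminishing averager preserves quasiconvexity. To see this, suppose $u$ is quasiconvex and $Lu$ is not. For some constant $\tau$, the function $Lu-\tau$ takes the signs $-,+,-$ in this order. Hence $u-\tau$ has at least two sign changes. By quasiconvexity it has exactly two, with pattern $+,-,+$, and $u(0)>\tau$. Since $Lu(0)=u(0)$, the function $Lu-\tau$ has at least three sign changes, a contradiction.

By Theorem 4.3, these operators preserve $K$-convexity with the same $K$. For $p\ge\alpha c$ and any demand law, every AVI iteration from an admissible initial function has a greedy $(s,S)$ policy. For $K=0$, the construction in Lemma 2.1(b) allows $s=S$, which proves the base-stock property observed in [15].

**An averager that destroys $K$-convexity.** The next example separates Corollary 1 from Theorem 4.2. By rescaling, it exists on any interval.

**Proposition 2.** *For every integer $N\ge3$ there are a centered, monotone, convexity-preserving averager $L$ on $[0,2N]$ and a continuous $1$-convex function $u$ such that $Lu$ is not $K$-convex for any $K<N/2$.*

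*Proof.* Put
$$v_{\rm ev}:=\frac1N\sum_{k=0}^{N-1}v(2k),\qquad v_{\rm od}:=\frac1N\sum_{k=0}^{N-1}v(2k+1).$$
Let $Lv$ be the piecewise linear function with the following nodes and values.

| Node | $0$ | $\frac{N-1}2$ | $\frac N2$ | $\frac{3N}2$ | $2N$ |
|---|---|---|---|---|---|
| Value | $v(0)$ | $\frac{v(0)+v_{\rm ev}}2$ | $\frac{v(0)+v_{\rm od}}2$ | $\frac{v(2N)+v_{\rm od}}2$ | $v(2N)$ |

This is a centered averager. The four slopes of $Lv$ are
$$\sigma_1=\frac{v_{\rm ev}-v(0)}{N-1},\quad\sigma_2=v_{\rm od}-v_{\rm ev},\quad\sigma_3=\frac{v(2N)-v(0)}{2N},\quad\sigma_4=\frac{v(2N)-v_{\rm od}}N.$$
They are nonnegative when $v$ is increasing, so $L$ is monotone.

Let $v$ be convex, so that $d_i:=v(i)-v(i-1)$ increases with $i$. The slope $\sigma_2$ is the mean of the $d_i$ with odd index, and $\sigma_3$ is the mean of all of them. Hence $\sigma_2\le\sigma_3$. The inequality $v_{\rm od}\le(v(0)+v(2N))/2$ gives $\sigma_3\le\sigma_4$. Finally, using $d_{2k}\le d_{2k+1}$,
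$$N(N-1)(\sigma_1-\sigma_2)=\sum_{j=0}^{N-1}\sum_{i=1}^{2j}d_i-(N-1)\sum_{k=0}^{N-1}d_{2k+1}\le\sum_{k=1}^{N-1}(N-2k)d_{2k+1}\le0.$$
The last inequality follows by pairing $k$ with $N-k$. Thus $L$ preserves convexity.

Let $u$ be continuous, with slope $k$ on $[2k,2k+1]$ and slope $k-1$ on $[2k+1,2k+2]$, for $0\le k<N$. Take $z\in(2k,2k+2]$. To the left of $z$ all slopes are at most $k$. To its right they are at least $k$, except on an interval of length at most one where they equal $k-1$. Therefore
$$\frac{u(z)-u(x)}{z-x}\le k\le\frac{u(y)+1-u(z)}{y-z}\qquad\text{for }x<z<y,$$
and $u$ is $1$-convex.

For this function, $\sigma_2-\sigma_3=1/2$. Inequality (1) for $Lu$ at the three interior nodes requires $K\ge(\sigma_2-\sigma_3)N=N/2$. $\square$

For this averager, Theorem 4.2 provides inventory data and an admissible initial function for which no $(s,S)$ policy is greedy at the first iteration. Nevertheless, by Corollary 1, the limit of the algorithm has a greedy $(s,S)$ policy for all data with $p\ge\alpha c$.

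**Assumption 1 cannot be omitted.** Take $\theta=21$, $\alpha=1/2$, $w\equiv0$ and $c=p=0$. Let $\gamma$ be piecewise linear, with $\gamma(0)=1/10$, $\gamma(1/2)=1$ and $\gamma=0$ on $[1,21]$. Define
$$Lv:=(1-\gamma)v(0)+\gamma v(21).$$
Equation (2) becomes
$$G=h+\tfrac12W(0)+\tfrac12\Delta\gamma,\qquad\Delta:=W(21)-W(0).$$

Suppose $K=0$. Then $\Delta=G(21)-\min G\ge\max\{0,h(21)-h(1)\}$. If $h$ has a global minimizer in $[1,21]$, that point is an optimal base-stock level. Otherwise $h$ increases on $[1,21]$, and for $x\le1$ convexity gives
$$h(1)-h(x)\le\frac{1-x}{20}\big(h(21)-h(1)\big)\le\tfrac12\Delta\gamma(x).$$
The level $1$ is then optimal. Thus condition (a) of Theorem 4.1 holds.

Now take $K=2$ and $h=(e-1)^+$. Since $W(21)=G(1)+20$ and $W(0)\le G(1)+2$, we have $\Delta\ge18$. Hence $1$ minimizes $G$, and $\Delta\le20$. It follows that
$$G(0)-G(1)\le1<K,\qquad G(1/2)-G(1)\ge9>K.$$
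Every optimal stationary policy for $\widehat M$ orders at $1/2$ and does not order at $0$. Condition (b) therefore fails.

## 6. Concluding remarks

Under Assumption 1, a set-up cost places no additional structural requirement on an averager in the stationary problem. If base-stock policies remain optimal for all convex holding costs, then so do $(s,S)$ policies. The perturbed model is then solved by the linear equations (4) and the scalar equation $\kappa(s)=K$. Keeping the structure at every iteration, from every admissible initial function, is strictly more demanding. Centered variation-diminishing averagers meet that requirement too.

We have not determined whether a centered convexity-preserving averager can lose the $(s,S)$ form when the algorithm starts from $\widehat V_0=0$. It would also be natural to seek an analogue of Theorem 4.1 for the average cost models of [16].
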